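\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S-\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\RR}{\mathfrak R}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{\bf Locating a Jump in the Drift of a Discretely Observed Fractional SDE: A Phase Transition at Hurst Parameter $2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Much is known about estimating the threshold of a switching drift from a continuous record of a diffusion, but little when the record is discrete and the noise has memory. We study a scalar stochastic differential equation with additive fractional noise of Hurst parameter $H\in[1/2,1)$. The drift is bounded, non-increasing, mean reverting, and Lipschitz apart from one jump at an unknown level $r$. The solution is observed at $n\ge T$ equidistant points of $[0,T]$, and $T\to\infty$.

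For $H>2/3$ the minimax rate for $r$ is $\min\{n^{H/(2-H)},T^{H/(1-H)}\}$. At a fixed sampling step this is faster than $\sqrt n$, and it is attained without knowledge of $H$ or of the drift. For $H<2/3$ no estimator beats $\min\{\sqrt n\,(T/n)^{1-3H/2},T^{H/(1-H)}\}$, and we attain this rate when $n\ge T^2$.

Our main result concerns the exact likelihood, which has no closed form. If $H>2/3$ and $n\le T^p$ for some $p<(2-H)/(1-H)$, its local ratio is asymptotically an explicit symmetric function of the observations. It converges to the exponential of a fractional Brownian motion with drift, of Hurst parameter $1/H-1/2$. In this regime, with $H$ and the size of the jump known, an explicit Bayes-type estimator has the efficient limit law, while its maximum likelihood counterpart does not.
\end{abstract}

\section{Introduction}

Stochastic differential equations (SDEs) whose drift switches when the state crosses a level are the continuous time analogues of threshold autoregressions. If the noise is a Wiener process and an ergodic path is recorded on all of $[0,T]$, the level can be estimated at rate $T$ \cite{Kut}. This theory leaves out two common features of data: the noise may have long memory, and the record is discrete.

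Maitra and Bhattacharya \cite{MB} treat both features. They observe
\[
dX_t=\beta B(t,X_t)\,dt+C(t,X_t)\,dW^H_t
\]
at $n$ points of $[0,T]$, and let $T\to\infty$ with $n/T\to\infty$ or $n/T^2\to\infty$. They call this increasing domain infill asymptotics. Their example (E2), in which $B/C$ is a step function of the state, is a threshold model. They take its levels as known, work with a discretized likelihood in place of the true one, and find in experiments on other examples that Bayesian inference does better than maximum likelihood.

This suggests three questions. How accurately can the level be located from $n$ observations on $[0,T]$? What does the true likelihood of the discrete data look like? Does a Bayesian procedure have an advantage that survives in the limit?

We study these questions for one downward jump and $H\ge1/2$. With $\Delta=T/n\le1$, the optimal order of the error is as follows.
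\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}\hline
 & $n\le T^{(2-H)/(1-H)}$ & $n\ge T^{(2-H)/(1-H)}$\\\hline
$1/2\le H<2/3$, \ $n\ge T^2$ & $n^{-1/2}\Delta^{3H/2-1}$ & $T^{-H/(1-H)}$\\\hline
$2/3<H<1$, \ $n\ge T$ & $n^{-H/(2-H)}$ & $T^{-H/(1-H)}$\\\hline
\end{tabular}
\end{center}
In the lower left cell the rate depends on $n$ alone and exceeds $\sqrt n$, although the step may be fixed and the noise is long-range dependent. The reason is that the jump leaves a cusp of order $1/H-1$ in the law of every observation. Such a cusp has infinite Fisher information when its order is at most $1/2$.

Our main theorem says that in this cell, polynomially away from its right boundary, the cusp carries all the information. The exact likelihood ratio of the nonlinear, non-Markovian sample behaves like that of an independent sample from the invariant density. The time order of the data can then be discarded without asymptotic loss. We deduce the sharp local minimax bound and show that a Bayes-type estimator has the optimal limit law.

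Section \ref{sec:model} describes the model and Section \ref{sec:earlier} discusses earlier work. Section \ref{sec:lik} introduces the true and the modeled likelihoods. Lower and upper bounds on the rate are stated in Sections \ref{sec:lower} and \ref{sec:upper}. Section \ref{sec:true} gives the limit of the true likelihood, and Section \ref{sec:bayes} compares Bayesian and classical estimation. Section \ref{sec:end} lists what remains open. All proofs are in the supplement, whose sections carry the prefix ``S-''.

\section{Overview of our threshold SDE}\label{sec:model}

Let $W^H$ be a standard fractional Brownian motion, and consider
\begin{equation}\label{sde}
dX_t=b_r(X_t)\,dt+dW^H_t,\qquad X_0=x_0,\qquad b_r(x)=K(x)-\beta\,\one\{x>r\}.
\end{equation}
The threshold $r$ lies in a compact interval $\RR$ of positive length. We assume throughout:
\begin{itemize}
\item[(H1)] $1/2\le H<1$, $\beta>0$, and $K$ is bounded, Lipschitz and non-increasing.
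\item[(H2)] $K(-\infty)>0>K(+\infty)-\beta$.
\end{itemize}
A constant $K$ gives the mean reverting two-level case of example (E2) of \cite{MB}, with $C\equiv1$. For $H=1/2$ it is the simple threshold model of \cite[Section 3.1]{Kut}.

Equation \eqref{sde} has a unique solution. It approaches a stationary solution whose density $f_r$ is continuous and positive (Section \ref{sec:tech}).

We write $\phi$ for the standard normal density and $g_v$ for the $N(0,v^2)$ density, and put
\[
\kappa=\frac1H-1,\qquad a=\beta\,\frac{2^{-\kappa/2}\,\Gamma(1-\kappa/2)}{(1-H)\sqrt{2\pi}} .
\]
The constant $a$ comes from the elementary identity
\begin{equation}\label{potential}
\beta\int_0^\infty\{g_{h^H}(y)-g_{h^H}(0)\}\,dh=-a|y|^\kappa .
\end{equation}
For $H>1/2$ the cusp mentioned above is (see Remark \ref{rem:cusp})
\begin{equation}\label{cusp}
f_r(r+y)=f_r(r)\{1-a|y|^\kappa\}+o(|y|^\kappa),\qquad y\to0 .
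\end{equation}

\section{Discussion of existing work}\label{sec:earlier}

The closest statistical work is that of Kutoyants \cite{Kut}, for $H=1/2$ and a continuous record. He obtains the rate $T$, a limit likelihood ratio driven by a Wiener process, and efficiency of Bayes estimators. Lejay and Pigato \cite{LP} and Mazzonetto and Pigato \cite{MP} estimate the drift on the two sides of a known threshold, also from discrete data. Chan \cite{Chan} obtains the rate $n$ in threshold autoregressions, and Brutsche, Hahn and Rohde \cite{BHR} estimate a threshold from a discrete sample of a null recurrent process. In these last two problems the criterion is discontinuous in the threshold.

For fractional SDEs with smooth drift, local asymptotic normality from a continuous record is proved in \cite{LNT,Chiba}, and drift estimators from discrete data are constructed in \cite{PTV}. The exact likelihood of a discrete sample is well understood in Gaussian models \cite{BF,TYZ}. We know of no published result on the information that a discrete sample from \eqref{sde} carries about $r$, in the form of a minimax rate in $(T,n)$ or a limit experiment.

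Several of our tools are borrowed.
\begin{itemize}
\item The limit experiment is the one found by Prakasa Rao \cite{PR} for an independent sample from a density with a cusp. Its decision theory is due to Ibragimov and Has'minskii \cite{IH}.
\item Locating a cusp by kernels at fine scales goes back at least to Wang \cite{Wang} and Raimondo \cite{Rai}.
\item Steering one solution towards another and paying for it in entropy is the method of generalized couplings \cite{KS}. For fractional noise see Hairer \cite{Hairer} and, with irregular drift, Butkovsky, Ling and Lucertini \cite{BLL}.
\item It\^o calculus for the prediction process is developed in \cite{VZ}, and conditional density bounds in \cite{LPS}.
\end{itemize}
What we add is the computation of the cusp, a feedback coupling that moves the threshold while fixing every observation, and a reduction of the sample to conditionally independent observations.

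\section{True and modeled likelihoods}\label{sec:lik}

We observe $X_{t_1},\dots,X_{t_n}$, where $t_i=i\Delta$ and $\Delta=T/n\le1$. All limits are taken as $T\to\infty$, with $n=n(T)\ge T$. This includes a fixed step and both regimes of \cite{MB}. Let $P_r$ be the law of the sample. Its Lebesgue density, evaluated at the data, is the \emph{true likelihood} $L_{T,n}(r)$.

For $H>2/3$ we propose a substitute. Put
\[
\eps_n=n^{-H/(2-H)},\qquad \bar w=\eps_n e^{\sqrt{\log n}},\qquad c_1=\int_0^\infty z^{-\kappa-1}\{\phi''(z)-\phi''(0)\}\,dz>0 .
\]
The \emph{modeled likelihood} is
\begin{equation}\label{modeled}
\tilde L_{T,n}(x)=\exp\Big\{-a\sum_{i=1}^nk_n(X_{t_i}-x)\Big\},\qquad k_n(y)=\frac1{c_1}\int_0^{\bar w}\lambda^{\kappa-1}\phi''(y/\lambda)\,d\lambda .
\end{equation}
The function $k_n$ is $|y|^\kappa$ with the scales above $\bar w$ removed: $k_n(y)-k_n(0)$ would equal $|y|^\kappa$ if $\bar w$ were infinite. The modeled likelihood involves $H$ and $\beta$. It does not involve $K$, $\Delta$ or the order of the observations.

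\section{Lower bounds for every sampling step}\label{sec:lower}

For $H\ne2/3$ define
\[
\eps_{T,n}=\begin{cases}\max\{T^{-H/(1-H)},\ n^{-1/2}\Delta^{3H/2-1}\},&H<2/3,\\ \max\{T^{-H/(1-H)},\ n^{-H/(2-H)}\},&H>2/3.\end{cases}
\]

\begin{theorem}\label{th:lower}
Assume (H1), (H2) and $n\ge T\ge1$. For $r,r'\in\RR$ with $\eps=|r-r'|\le1$, we have $\KL(P_r\|P_{r'})\le CT\eps^{\kappa}$ and
\begin{equation}\label{klbound}
\KL(P_r\|P_{r'})\le C\,n\times\begin{cases}\eps^2\Delta^{2-3H},&H<2/3,\\ \eps^2\log(e/\eps),&H=2/3,\\ \eps^{(2-H)/H},&H>2/3.\end{cases}
\end{equation}
Here $C$ does not depend on $r,r',T,n$. Consequently, for $H\neq2/3$ there is $c>0$ such that, for large $T$, every estimator $\bar r$ satisfies
\[
\sup_{r\in\RR}P_r(|\bar r-r|\ge c\,\eps_{T,n})\ge1/3 .
\]
This holds even when $H$, $\beta$ and $K$ are known.
\end{theorem}

\begin{remark}
For $H\ne2/3$, an error of order $T^{-H/(1-H)}$ needs $n$ of order at least $T^{(2-H)/(1-H)}\ge T^3$. Thus $n/T^2\to\infty$ is not enough infill to remove the effect of sampling on the threshold.
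\end{remark}

\section{Rate optimal estimation with unknown $H$, $\beta$ and $K$}\label{sec:upper}

Let $\hat f_w(x)=n^{-1}\sum_ig_w(x-X_{t_i})$ be the Gaussian kernel density estimator, and let $w_j=2^{-j}/\log T$. We follow its point of most negative curvature as the bandwidth decreases:
\[
\hat r_0=\operatorname*{arg\,min}_{x\in\RR}\hat f''_{w_0}(x),\qquad \hat r_j=\operatorname*{arg\,min}_{|x-\hat r_{j-1}|\le w_{j-1}}\hat f''_{w_j}(x),\qquad \hat r_\infty=\lim_j\hat r_j .
\]
Ties are broken by taking the smallest minimizer. Let $J$ be the first index with
\[
w_J^2\le n^{-1}\sum_i(X_{t_i}-X_{t_{i-1}})^2 .
\]

\begin{theorem}\label{th:upper}
Assume (H1) and (H2). The following hold uniformly in $r\in\RR$.
\begin{itemize}
\item[(i)] If $n\ge T$, then $\hat r_\infty-r=O_P(n^{-H/(2-H)}+T^{-H/(1-H)})$. For $H>2/3$ this is the optimal order $\eps_{T,n}$.
\item[(ii)] If $H<2/3$ and $n\ge T^2$, then $\hat r_J-r=O_P(\eps_{T,n})$.
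\end{itemize}
\end{theorem}

\begin{remark}
For Wiener noise and $n\ge T^2$ the minimax rate is therefore $\min\{(nT)^{1/4},T\}$. At $H=2/3$, \eqref{klbound} and part (i) determine the rate only up to a factor $\sqrt{\log n}$.
\end{remark}

\section{Asymptotics of the true likelihood}\label{sec:true}

Let $H>2/3$, and let $B^*$ be a two-sided fractional Brownian motion with Hurst parameter $H^*=1/H-1/2=\kappa+1/2$. Put
\[
\mathcal I=a^2f_r(r)\int_{\mathbb R}(|y-1|^\kappa-|y|^\kappa)^2dy,\qquad \mathcal Z(u)=\exp\Big\{\sqrt{\mathcal I}\,B^*(u)-\frac{\mathcal I}2|u|^{2H^*}\Big\}.
\]

\begin{theorem}\label{th:lik}
Assume (H1), (H2), $H>2/3$, and $T\le n\le T^p$ for some $p<(2-H)/(1-H)$. Let $r$ be interior to $\RR$. Then under $P_r$, for every $u\in\mathbb R$,
\[
\log\frac{L_{T,n}(r+u\eps_n)}{L_{T,n}(r)}=\log\frac{\tilde L_{T,n}(r+u\eps_n)}{\tilde L_{T,n}(r)}+o_P(1).
\]
As processes in $u$, both sides converge to $\log\mathcal Z$ in finite-dimensional distributions.
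\end{theorem}

\begin{remark}
The right side is symmetric in the observations, so the order statistics are locally asymptotically sufficient for $r$. The limit is the same for every admissible step. Since $(2-H)/(1-H)>4$, the theorem covers all $T\le n\le T^4$.
\end{remark}

\section{Bayesian versus classical estimation}\label{sec:bayes}

On the interval $I_n=[\hat r_\infty-\bar w,\hat r_\infty+\bar w]$ define the modeled maximum likelihood estimator and the modeled posterior mean:
\[
\hat r^{\,M}=\operatorname*{arg\,max}_{x\in I_n}\tilde L_{T,n}(x),\qquad \hat r^{\,B}=\frac{\int_{I_n}x\tilde L_{T,n}(x)\,dx}{\int_{I_n}\tilde L_{T,n}(x)\,dx}.
\]
Their limiting counterparts are $\hat u=\arg\max\mathcal Z$ and $\tilde u=\int u\mathcal Z(u)\,du/\int\mathcal Z(u)\,du$.

\begin{theorem}\label{th:bayes}
Under the assumptions of Theorem \ref{th:lik}, write $r_u=r+u\eps_n$.
\begin{itemize}
\item[(i)] Every sequence of estimators $\bar r$, even one that uses $H$, $\beta$ and $K$, satisfies
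\[
\lim_{c\to\infty}\liminf_{T\to\infty}\sup_{|u|\le c}\eps_n^{-2}E_{r_u}(\bar r-r_u)^2\ge E\tilde u^2 .
\]
\item[(ii)] For every fixed $u$, under $P_{r_u}$,
\[
\eps_n^{-1}(\hat r^{\,B}-r_u)\Rightarrow\tilde u,\qquad \eps_n^{-1}(\hat r^{\,M}-r_u)\Rightarrow\hat u .
\]
\item[(iii)] $E\tilde u^2<E\hat u^2$.
\end{itemize}
\end{theorem}

\begin{remark}
The limit law of $\hat r^{\,B}$ attains the bound, so not knowing $K$ costs nothing in this sense. We prove convergence in distribution and do not claim convergence of moments.
\end{remark}

\section{Summary, conclusion and future direction}\label{sec:end}

For $H>2/3$ we have found the minimax rate of the threshold for all $n\ge T$. When $n\le T^p$ with $p<(2-H)/(1-H)$, we have also identified the exact local likelihood and an efficient estimator. For $1/2\le H<2/3$ we have found the minimax rate when $n\ge T^2$.

Several cases are not settled here. We do not know whether the lower bound is attained when $H<2/3$ and $n$ is close to $T$. A logarithmic gap remains at $H=2/3$, and $H<1/2$ is not treated. Theorem \ref{th:bayes} takes $H$ and $\beta$ as known, and it concerns estimators built on $\tilde L_{T,n}$, not on $L_{T,n}$. Finally, the coupling uses monotonicity of the drift, so upward jumps need a further argument.

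\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S-\arabic{section}}
\renewcommand{\theequation}{S-\arabic{equation}}
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

Section \ref{sec:tech} contains five lemmas. The four theorems are then proved in order.

\section{Some technical results}\label{sec:tech}

Write $W=W^H$ and $\alpha=H-1/2$. We use the Mandelbrot--Van Ness representation
\[
W_t=c_H\int\{(t-s)_+^\alpha-(-s)_+^\alpha\}\,dB_s .
\]
Let $\F_t$ be generated by the increments of the Wiener process $B$ up to time $t$. Put $E_s=E(\cdot\,|\F_s)$ for a time $s$, and $\sigma(h)=c_Hh^H/\sqrt{2H}$. Constants $c,C>0$ never depend on $r$, $T$ or $n$.

Equations with drift $b_r$ are read as differential inclusions: at $x=r$ the drift may take any value in $[K(r)-\beta,K(r)]$. The drift is bounded and monotone. Hence every continuous forcing gives a unique, non-anticipating solution, and the distance between two solutions with the same forcing does not increase. We write $X=\Phi_r(W)$. By the next lemma $X$ spends no time at $r$, so it solves \eqref{sde} in the ordinary sense.

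\begin{lemma}\label{lem:dens}
Let $Y$ be adapted, with $dY_u=d_u\,du+dW_u$ and $|d_u|\le M$. Fix $0<t-s\le2$, and put $Z_u=Y_u+E_u(W_t-W_u)$ for $s\le u\le t$.
\begin{itemize}
\item[(a)] For $u\ge(s+t)/2$, the law of $Z_u$ given $\F_s$ has a density bounded by $C(t-s)^{-H}$. The same holds for the measure $E_s[e^{|N|};Z_u\in\cdot\,]$, if $N=\int_s^\infty k\,dB$ with $k$ deterministic and $\|k\|_2\le C$.
\item[(b)] Given $\F_s$, $Y_t$ has the continuous density
\begin{equation}\label{duh}
p_{s,t}(y)=g_{\sigma(t-s)}(y-Z_s)-\int_s^tE_s[d_u\,g'_{\sigma(t-u)}(y-Z_u)]\,du .
\end{equation}
\item[(c)] The density $p_t:=p_{t-1,t}$ is $\gamma$-H\"older, with a deterministic constant, for every $\gamma<\kappa$. Also $p_t(y)\ge c_R>0$ if $|y|\le R$ and $|Z_{t-1}|\le R$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $dZ_u=d_u\,du+c_H(t-u)^\alpha dB_u$ and $Z_t=Y_t$. In the time $x=1-\{(t-u)/(t-s)\}^{2H}$, the process $(Z-Z_s)/\sigma(t-s)$ is a Wiener process plus a drift bounded by
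\[
m(x)=C(1-x)^{1/(2H)-1}.
\]
Since $H<1$, we have $m\in L^q[0,1]$ for some $q>2$.

Let $Q(x)$ be the supremum of the density of this process at time $x$, after convolution with a fixed normal density. It\^o's formula gives
\[
Q(x)\le x^{-1/2}+\int_0^x(x-y)^{-1/2}m(y)Q(y)\,dy .
\]
The number $Q^*=\sup_xe^{-\lambda x}\sqrt x\,Q(x)$ is finite. Since $\sqrt x\le\sqrt y+\sqrt{x-y}$,
\[
Q^*\le1+Q^*\sup_x\int_0^xe^{-\lambda(x-y)}\{(x-y)^{-1/2}+y^{-1/2}\}m(y)\,dy .
\]
By H\"older's inequality the supremum is below $1/2$ for large $\lambda$. So $Q^*\le2$, whatever the smoothing density, and the first claim of (a) follows. Tilting by $e^{\pm N}$ only adds a deterministic function to $Z$. This does not affect the bound, which proves the second claim.

Formula \eqref{duh} is It\^o's formula for the heat kernel. By (a), its integrand is at most $C(t-s)^{-H}(t-u)^{-H}$, which proves (b). In the same way
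\[
|p_t(y)-p_t(y')|\le C\int_0^1h^{-H}\min(1,|y-y'|h^{-H})\,dh\le C|y-y'|^\gamma .
\]

Finally, \eqref{duh} gives $|p_{t-\delta,t}-g_{\sigma(\delta)}(\cdot-Z_{t-\delta})|\le C\delta^{1-2H}$. For a small fixed $\delta$ it follows that $p_{t-\delta,t}(y)\ge c$ on the event $|Z_{t-\delta}-y|\le\delta^H$. By Girsanov's theorem and $m\in L^2$, this event has probability at least $c_R$ given $\F_{t-1}$. Since $p_t=E_{t-1}p_{t-\delta,t}$, (c) follows.
\end{proof}

From now on $p_t$ refers to $X$, and $\bar p=n^{-1}\sum_{t_i\ge2}p_{t_i}$.

\begin{lemma}\label{lem:erg}
There is a stationary adapted solution $\bar X$, with a continuous positive density $f_r$, such that $X_t-\bar X_t\to0$ almost surely. Moreover $1/\bar p(r)=O_P(1)$ uniformly in $r$, and $\bar p(r)\to f_r(r)$ in probability for each $r$.
\end{lemma}

\begin{proof}
Choose $R\ge|x_0|$ and $c>0$ with $\pm b_r(x)\le-c$ whenever $\pm x\ge R$ and $r\in\RR$. The processes
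\[
U_t^\pm=R+\sup_{s\le t}\{\pm(W_t-W_s)-c(t-s)\}
\]
are finite and stationary. A solution that lies in $[-U^-,U^+]$ at one time stays there; to see this, consider its last visit to $(-\infty,R]$ or to $[-R,\infty)$.

The solutions started from $U^+_s$ at time $s$ therefore decrease as $s\to-\infty$, and their limit is a stationary adapted solution $\bar X$. This is Loynes' construction. Being a factor of the increments of $B$, the process $\bar X$ is mixing. Lemma \ref{lem:dens} gives the properties of $f_r$.

Suppose $X-\bar X\ge\delta>0$ at all times. Then $(X-\bar X)'\le-\beta\one\{r-\delta<\bar X<r\}$, whose integral is $-\infty$ by the ergodic theorem. This is impossible, and so is the opposite sign. As $|X-\bar X|$ is non-increasing, it tends to zero.

The bound by $U^\pm$ shows that the variables $Z_{t-1}$ of Lemma \ref{lem:dens} are tight, uniformly in $t$ and $r$. By Markov's inequality, with high probability at least half of those with $t=t_i$ lie in a fixed interval. Lemma \ref{lem:dens}(c) then gives $1/\bar p(r)=O_P(1)$.

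For fixed $w$, mixing gives $\hat f_w(r)\to(f_r*g_w)(r)$ in probability. Also $\hat f_w(r)-(\bar p*g_w)(r)\to0$, because the centered summands are bounded and are orthogonal at lags above one. Let $w\to0$ and use the H\"older bound.
\end{proof}

In the next two lemmas $0<w\le1$, $x\in\mathbb R$, $k\in\{2,3,4\}$, and
\[
\psi(y)=\phi^{(k)}((x-y)/w),\qquad \Psi=|\cdot|^\kappa*\phi .
\]
With $\lambda=\lambda_h=w\vee h^H$, explicit Gaussian convolution gives
\begin{equation}\label{kernel}
|(\psi*g_{\sigma(h)})^{(j)}(z)|\le C(w/\lambda)^3\lambda^{-j}e^{-|z-x|/\lambda},\qquad j=0,1,2 .
\end{equation}
Put $F_h=(\psi*g_{\sigma(h)})'$. By \eqref{duh}, for $\delta\le1$,
\begin{equation}\label{duh2}
E_{t-\delta}\psi(X_t)=(\psi*g_{\sigma(\delta)})(Z_{t-\delta})+\int_0^\delta E_{t-\delta}[F_h(Z_{t-h})b_r(X_{t-h})]\,dh .
\end{equation}

\begin{lemma}\label{lem:cusp}
Let $0<\gamma<\kappa$ and $t\ge1$. There is a random variable $\xi_{t,w}\ge0$, not depending on $x$, with $E\xi_{t,w}\le C$ and
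\[
\big|E_{t-1}\psi(X_t)+a\,p_t(r)\,w^{1+\kappa}\,\Psi^{(k)}((x-r)/w)\big|\le\xi_{t,w}\,w^{1+\kappa+\gamma}.
\]
\end{lemma}

\begin{proof}
Put $s=t-1$ and fix $h\le1$. Let $u=t-h$, $F=F_h$ and $\pi=E_u(W_t-W_u)$, so that $X_u=Z_u-\pi$. Let $\bar c=\int F(y)\,Eb_r(y-\pi)\,dy$. We claim that
\begin{equation}\label{decouple}
\big|E_s[F(Z_u)b_r(Z_u-\pi)]-\bar c\,p_t(x)\big|\le C(w/\lambda)^3\lambda^\gamma(1+|E_s\pi|/h).
\end{equation}
Let $\ell=\lambda^{1/H}\ge h$ and $v_0=t-A\ell$, with $A$ a large constant. If $A\ell>1/2$, the claim follows directly from \eqref{kernel}. Assume $A\ell\le1/2$.

\emph{Removing the last part of the drift.} Subtract from $Z_u$ the drift accumulated on $[v_0,u]$, which is $O(\ell)$. By \eqref{kernel} and the density bounds for $Z_u$ and $X_u$, the expectation changes by at most $C(w/\lambda)^3\ell/\lambda=C(w/\lambda)^3\lambda^\kappa$.

For $s\le v\le v_0$ put $\Gamma_v=E_uW_t-E_vW_t$ and
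\[
\Lambda_v(z)=E_v[F(z+\Gamma_v)\,b_r(z+\Gamma_v-\pi)] .
\]
This function is smooth in $z$. Stop the drift at time $v$ and differentiate in $v$. The modified expectation then equals
\begin{equation}\label{second}
\Lambda_s(Z_s)+\int_s^{v_0}E_s[b_r(X_v)\Lambda_v'(Z_v)]\,dv .
\end{equation}

\emph{Approximating $\Lambda_v$.} Write $\delta=t-v$, $\vartheta=(\ell/\delta)^{1-H}$ and $\varsigma^2=\Var\Gamma_v=\sigma(\delta)^2-\sigma(h)^2$. Decompose $\pi$ into independent parts,
\[
\pi=E_v\pi+\rho\,\Gamma_v/\varsigma+\pi^\perp .
\]
Since $y^\alpha-(y-h)^\alpha\le Chy^{\alpha-1}$ for $y\ge h$, both $|\rho|$ and the standard deviation of $E_v\pi$ are at most $Ch\delta^{H-1}\le Ch^H\vartheta$. With $\bar b(y)=Eb_r(y-\pi^\perp)$,
\[
\Lambda_v(z)=\int g_\varsigma(y-z)\,F(y)\,\bar b\big(y-E_v\pi-\rho(y-z)/\varsigma\big)\,dy .
\]
If $H=1/2$, then $\pi=0$. If $H>1/2$ and $A$ is large, then $\Var\pi^\perp\asymp h^{2H}$. In that case $|\bar b'|\le Ch^{-H}$ and $|\bar b(y)-Eb_r(y-\pi)|\le C\vartheta$.

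Replace the last factor of the integrand by $Eb_r(y-\pi)$, and the first by $g_{\sigma(\delta)}(x-z)$. The latter replacement has an error of order $\lambda/\delta^H\le\vartheta$. With $N_v=E_v\pi/(h\delta^{H-1})$ we obtain, for $j=0,1$,
\[
\big|\partial_z^j\{\Lambda_v(z)-\bar c\,g_{\sigma(\delta)}(x-z)\}\big|\le C(w/\lambda)^3\,\vartheta\,(1+|N_v|)\,\delta^{-(1+j)H}e^{-|z-x|/(2\delta^H)} .
\]

Now compare \eqref{second} with $\bar c$ times \eqref{duh} at $y=x$. The part of \eqref{duh} over $[v_0,t]$ is $O(\ell^{1-H})$. For the rest apply Lemma \ref{lem:dens}(a) with $N=N_v-E_sN_v$, and note that $|E_sN_v|\le|E_s\pi|/h$. Since
\[
\int_{A\ell}^1\vartheta\,\delta^{-H}d\delta\le\ell^{1-H}\log(1/\ell)\le C\lambda^\gamma,
\]
this proves \eqref{decouple}.

\emph{The main term.} As $\int F=0$ and $K$ is Lipschitz, $K$ contributes $O((w/\lambda)^3\lambda)$ to $\bar c$. The jump contributes $\beta(\psi*g_{h^H})(r)$, because $\Var\pi+\sigma(h)^2=h^{2H}$. This term is $O((w/\lambda)^3e^{-|x-r|/\lambda})$, so the H\"older bound lets us replace $p_t(x)$ by $p_t(r)$.

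Insert the result in \eqref{duh2} with $\delta=1$. Since $(3-\gamma)H>1$,
\[
\int_0^1(w/\lambda_h)^3\lambda_h^\gamma\,dh\le Cw^{1+\kappa+\gamma}.
\]
The first term of \eqref{duh2} is $O(w^3)$, and so is $\int_1^\infty(\psi*g_{h^H})(r)\,dh$. Finally, \eqref{potential} and $\int\psi=0$ give
\[
\beta\int_0^\infty(\psi*g_{h^H})(r)\,dh=-a\,w^{1+\kappa}\Psi^{(k)}((x-r)/w).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:cusp}
The lemma also applies to $\bar X$. Thus $F=f_r+af_r(r)|\cdot-r|^\kappa$ satisfies $|F*g_w^{(k)}|\le Cw^{\kappa+\gamma-k}$ for $k=2,3$. Since $F=F*g_1-\int_0^1w\,(F*g_w'')\,dw$, the function $F$ is locally H\"older of order $\kappa+\gamma$ when this is below one. This gives \eqref{cusp}.
\end{remark}

\begin{lemma}\label{lem:var}
Let $\theta=\Delta\vee w^{1/H}$. Then
\[
\sum_{i}\psi(X_{t_i})=\sum_{t_i\ge2}E_{t_i-1}\psi(X_{t_i})+N_1+N_2,\qquad N_1=\sum_{t_i\ge2}\{\psi(X_{t_i})-E_{t_i-\theta}\psi(X_{t_i})\},
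\]
where
\[
EN_1^2\le C\frac{nw\theta}\Delta,\qquad EN_2^2\le C\frac{nw\theta}\Delta\Big\{\Big(\frac w{\theta^H}\Big)^5+w^\kappa+\frac1T+\frac w{T\theta}\Big\}.
\]
\end{lemma}

\begin{proof}
The terms of $N_1$ have variance at most $Cw$ and are orthogonal at lags of at least $\theta$. This gives the first bound.

Let $\theta\le\delta\le1$ and $t\ge2$. The first term of \eqref{duh2} has second moment at most $Cw^6\delta^{-5H}$. Note that $\int_0^1(w/\lambda_h)^3dh\le Cw^{1/H}$. Hence, by Lemma \ref{lem:dens}(a), the second term is bounded by $Cw^{1/H}\delta^{-H}$ and has $L^1$ norm at most $Cw^{1/H}$. Therefore
\[
E\{E_{t-\delta}\psi(X_t)\}^2\le C(w^6\delta^{-5H}+w^{2/H}\delta^{-H}).
\]

The differences $(E_{t_i-\delta}-E_{t_i-(2\delta\wedge1)})\psi(X_{t_i})$ are orthogonal at lags of at least $\delta$. So the second moment of their sum is at most $Cn\delta/\Delta$ times the last bound. Summing the square roots over $\delta=2^j\theta\le1$ gives
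\[
C\sqrt{n/\Delta}\,\big(w^3\theta^{(1-5H)/2}+w^{1/H}\big),
\]
which accounts for the first two terms in braces. The remaining two come from Lemma \ref{lem:dens}(a), which yields
\[
E\Big(\sum_{t_i<2}|\psi(X_{t_i})|\Big)^2\le C\frac w\Delta\Big(1+\frac w\Delta\Big).\qedhere
\]
\end{proof}

Let $\|e\|_\alpha^2=\int|\hat e(\omega)|^2|\omega|^{2\alpha}d\omega$. For $\alpha=0$ this is a multiple of $\int e^2$. For $\alpha>0$ it is a multiple of $\iint|e_t-e_s|^2|t-s|^{-2H}\,ds\,dt$. In both cases, functions with disjoint supports satisfy
\begin{equation}\label{disjoint}
\Big\|\sum_je_j\Big\|_\alpha^2\le2\sum_j\|e_j\|_\alpha^2 .
\end{equation}
If $e$ vanishes outside an interval $I$ and has total variation at most $A$, then $|\hat e(\omega)|\le A\min(|I|,1/|\omega|)$. Hence
\begin{equation}\label{bv}
\|e\|_\alpha^2\le CA^2|I|^{2-2H}.
\end{equation}

\begin{lemma}\label{lem:control}
\begin{itemize}
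\item[(a)] If $e$ is adapted, integrable and supported in $[0,T]$, the relative entropy of the law of $W+\int_0^\cdot e$ with respect to that of $W$ is at most $CE\|e\|_\alpha^2$.
\item[(b)] Suppose that, on $[t_*-\lambda_0,t_*)$,
\[
D'=S^0+S+e,\qquad e_t=-\frac{2D_t}{t_*-t},\qquad S^0D\le0,
\]
where $S$ is bounded and $D$ starts from $D_0$. Put $\lambda_j=2^{-j}\lambda_0$, $I_j=[t_*-\lambda_j,t_*-\lambda_{j+1})$ and $o_j=\int_{I_j}|S|$. Then $D_t\to0$ as $t\to t_*$, and
\[
\|e\|_\alpha^2\le C\Big(\lambda_0^{-2H}D_0^2+\sum_{j\ge0}\lambda_j^{-2H}o_j^2\Big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $q$ be the Riemann--Liouville derivative of $e$ of order $\alpha$, divided by $c_H\Gamma(\alpha+1)$. It is adapted, and $\|q\|_2=C\|e\|_\alpha$. Replacing $B$ by $B+\int q$ turns $W$ into $W+\int e$.

F\"ollmer's inequality \cite[Proposition 1]{Lehec} states that, for adapted $q$, the law of $B+\int q$ has entropy at most $\frac12E\|q\|_2^2$ relative to Wiener measure. Apply it conditionally on $\F_0$.

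(b) Almost everywhere $|D|'\le|S|-2|D|/(t_*-t)$ and $|D'|\le2|S|-|D|'$. The first inequality gives
\[
|D_t|\le(t_*-t)^2\Big\{\lambda_0^{-2}|D_0|+\int_{t_*-\lambda_0}^t\frac{|S_s|}{(t_*-s)^2}\,ds\Big\}=O(t_*-t).
\]
Together with the second, it gives
\[
\sup_{I_j}|D|+\int_{I_j}|D'|\le CA_j,\qquad A_j=4^{-j}|D_0|+\sum_{k\le j}4^{k-j}o_k .
\]
By \eqref{bv}, $\|e\one_{I_j}\|_\alpha\le C\lambda_j^{-H}A_j$. Conclude by \eqref{disjoint} and Young's inequality, using $\lambda_j^{-H}4^{k-j}=\lambda_k^{-H}2^{-(2-H)(j-k)}$.
\end{proof}

\section{Proof of Theorem \ref{th:lower}}

Let $X=\Phi_r(W)$, and let $S=b_{r'}(X)-b_r(X)$ on $[0,T]$. Then $|S|$ is $\beta$ times the indicator that $X$ lies in an interval of length $\eps$.

\medskip\noindent\emph{The first bound.} We have $X=\Phi_{r'}(W-\int S)$, so it suffices to bound $E\|S\|_\alpha^2$. If $X_t$ and $X_{t+h}$ lie on different sides of a level $x$, with $h\le1$, then
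\[
|X_t-x|\le(C+|N|)h^H,\qquad N=h^{-H}(W_{t+h}-W_t).
\]
Split according to the integer part of $|N|$ and use the weighted bound of Lemma \ref{lem:dens}(a). The event then has probability at most $Ch^H(t\wedge1)^{-H}$. Hence
\[
E\int S^2\le CT\eps,\qquad E\int|S_{t+h}-S_t|^2dt\le CT\min(\eps,h^H).
\]
These give $E\|S\|_\alpha^2\le CT\eps^\kappa$, for $H=1/2$ and for $H>1/2$ respectively.

\medskip\noindent\emph{The second bound.} Let $\tilde X_0=x_0$ and, on each $[t_{i-1},t_i)$,
\[
d\tilde X_t=\{b_{r'}(\tilde X_t)+e_t\}\,dt+dW_t,\qquad e_t=-\frac{2(\tilde X_t-X_t)}{t_i-t}.
\]
By monotonicity, Lemma \ref{lem:control}(b) applies to $D=\tilde X-X$ with $S^0=b_{r'}(\tilde X)-b_{r'}(X)$. By induction $\tilde X_{t_i}=X_{t_i}$ for all $i$, so the sample of $\tilde X$ has law $P_r$. Since $\tilde X=\Phi_{r'}(W+\int e)$,
\[
\KL(P_r\|P_{r'})\le CE\|e\|_\alpha^2 .
\]

In the $i$th cell, two applications of Lemma \ref{lem:dens}(a) give
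\begin{equation}\label{occ}
Eo_j^2\le C(t_i\wedge1)^{-H}\,\eps\lambda_j\min(\lambda_j,\eps\lambda_j^{1-H}).
\end{equation}
Also $\sum_i(t_i\wedge1)^{-H}\le Cn$. By \eqref{disjoint},
\[
\KL(P_r\|P_{r'})\le Cn\sum_{j\ge0}\eps\lambda_j^{2-2H}\min(1,\eps\lambda_j^{-H}),\qquad\lambda_j=2^{-j}\Delta .
\]
For $H<2/3$, bound the minimum by its second entry. For $H\ge2/3$, split the sum at $\lambda_j=\eps^{1/H}$. This proves \eqref{klbound}.

If $|r-r'|=2c\,\eps_{T,n}$ with $c$ small, one of the two bounds and Pinsker's inequality make the total variation distance at most $1/3$. Le Cam's two-point argument finishes the proof.\qed

\section{Proof of Theorem \ref{th:upper}}

For a constant $c_0>0$ we have $|y|^\kappa=c_0\int(1-\cos\omega y)|\omega|^{-1-\kappa}d\omega$. Hence
\begin{equation}\label{Psi}
\Psi''(z)=c_0\int\cos(\omega z)|\omega|^{1-\kappa}e^{-\omega^2/2}d\omega .
\end{equation}
So $\Psi''$ has its unique maximum at $0$ and vanishes at infinity, and $\Psi^{(4)}(0)<0$. Fix $z_0<1/2$ such that $|\Psi'''(z)|\ge c|z|$ for $|z|\le z_0$.

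Write
\[
-a^{-1}w^{k-\kappa}\hat f_w^{(k)}(r+wz)=\bar p(r)\Psi^{(k)}(z)+R_w^{(k)}(z),\qquad \nu(w)^2=\max\Big\{\frac1{nw^{2\kappa+1}},\frac1{Tw^\kappa}\Big\}.
\]
Suppose $\nu(w)\le1$, and note that $w/(T\theta)\le\nu(w)^2$. Apply Lemma \ref{lem:cusp}, then Lemma \ref{lem:var} together with the inequality $\sup_IF^2\le C\int_I(F^2+F'^2)$. For $k=2,3$ and intervals with $|I|\ge1$ this gives
\begin{equation}\label{sup}
E\sup_I|R_w^{(k)}|\le C\{w^\gamma+|I|^{1/2}\nu(w)\}.
\end{equation}

Call step $j$ successful if $|\hat r_j-r|\le z_0w_j$. Step $0$ succeeds with probability tending to one, by \eqref{sup} with $|I|\asymp1/w_0$ and Lemma \ref{lem:erg}.

If step $j-1$ succeeds, then in the coordinate $z$ the next search interval contains $[-1,1]$ and lies in $[-4,4]$. Step $j$ then succeeds as soon as $\sup_{[-4,4]}|R_{w_j}^{(2)}|<c\,\bar p(r)$. The numbers $w_j^\gamma$ decrease geometrically, and the numbers $\nu(w_j)$ increase at least geometrically. Therefore, for every $\delta>0$ and every $j$ with $\nu(w_j)\le1$,
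\begin{equation}\label{fail}
P(\text{one of the steps }0,\dots,j\text{ fails})\le P(\bar p(r)<\delta)+C\nu(w_j)/\delta+o(1).
\end{equation}

The later steps move the estimate by at most $2w_j$ in total. Take $w_j$ within a factor $2$ of $A(n^{-H/(2-H)}+T^{-H/(1-H)})$. Choosing first $\delta$ small and then $A$ large makes \eqref{fail} small. This proves (i), and the same bound holds simultaneously for every $\hat r_{j'}$ with $j'\ge j$.

For (ii), we have $\Delta\to0$. By self-similarity and the ergodic theorem, the mean squared increment divided by $\Delta^{2H}$ tends to one. It therefore suffices to treat a deterministic $J$ with $w_J\asymp\Delta^H$, for which $\nu(w_J)^2\asymp1/(T\Delta^{1-H})$. Passing to subsequences leaves two cases.

If $T\Delta^{1-H}$ is bounded, then both $w_J$ and $n^{-H/(2-H)}$ are $O(T^{-H/(1-H)})$, and the argument for (i) applies.

If $T\Delta^{1-H}\to\infty$, all steps up to $J$ succeed with probability tending to one. Then $\hat r_J$ is an interior minimizer, so $\hat f'''_{w_J}(\hat r_J)=0$. As $\kappa>1/2$, we may use \eqref{sup} with $k=3$ and $\gamma=1/2$. It yields
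\[
\hat r_J-r=O_P\big(w_J\nu(w_J)+w_J^{3/2}\big)=O_P\big(n^{-1/2}\Delta^{3H/2-1}(1+\sqrt{T\Delta})\big).
\]
Since $n\ge T^2$ means $T\Delta\le1$, this proves (ii).\qed

\section{Proof of Theorem \ref{th:lik}}

Write $\eps=\eps_n$ and $\tau=\eps^{1/H}$. Then $n\eps^{2\kappa+1}=n\tau^{2-H}=1$ and $\kappa<1/2$. The condition on $p$ says that $\Delta/\tau$ exceeds a positive power of $n$.

Fix $u$, and put $r'=r+u\eps$ and $\sigma_u^2=\mathcal I|u|^{2H^*}$. Define
\[
\eta_u(y)=-a\{k_n(y-r')-k_n(y-r)\},\qquad \eta_u^0(y)=-a(|y-r'|^\kappa-|y-r|^\kappa).
\]
The modeled log-likelihood ratio is $\ell_n(u)=\sum_i\eta_u(X_{t_i})$. The function $\eta^0_u$ corresponds to $\bar w=\infty$ in \eqref{modeled}. By Minkowski's inequality in $\lambda$,
\begin{equation}\label{eta}
\|\eta_u\|_\infty\le C\eps^\kappa,\qquad n\|\eta_u-\eta_u^0\|_2^2\le C(\bar w/\eps)^{2\kappa-1}=o(1/\log n).
\end{equation}

Step 1 analyzes $\ell_n$. Steps 2 and 3 replace the sample by conditionally independent observations. Step 4 expands their densities, and Step 5 concludes.

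\subsection*{Step 1. The modeled likelihood}

Apply Lemmas \ref{lem:cusp} and \ref{lem:var} at each bandwidth $\lambda\le\bar w$, and integrate in $\lambda$. For these bandwidths $\theta=\Delta$. The braces in Lemma \ref{lem:var} tend to zero uniformly, because $T\Delta=\eps(\Delta/\tau)^2$. The remainders from Lemma \ref{lem:cusp} add up to $O_P(n\bar w^{2\kappa+1+\gamma})=o_P(1)$. So, uniformly in $u\in\mathbb R$,
\begin{equation}\label{split}
\ell_n(u)=M_n(u)-a^2\bar p(r)|u|^{2H^*}\,\mathcal K\Big(\frac{\bar w}{\eps|u|}\Big)+o_P(1).
\end{equation}
Here $M_n$ collects the terms $N_1+N_2$, and
\[
\mathcal K(y)=\frac1{c_1}\int_0^y\lambda^{2\kappa}\{\Psi''(0)-\Psi''(1/\lambda)\}\,d\lambda
\]
is positive and increasing. The Fourier representation of $\phi''$ gives $2\pi c_0c_1=\int_0^\infty\lambda^{\kappa+2}e^{-\lambda^2/2}d\lambda$. By \eqref{Psi} and Plancherel's theorem,
\[
\mathcal K(\infty)=2\pi c_0^2\int(1-\cos\omega)|\omega|^{-2-2\kappa}d\omega=\frac12\int(|y-1|^\kappa-|y|^\kappa)^2dy .
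\]
Lemma \ref{lem:var} with $k=2,3$ gives, for all $u$ and $u'$,
\begin{equation}\label{incr}
\|M_n(u)-M_n(u')\|_{L^2}\le C\int_0^\infty\lambda^{\kappa-1}\sqrt{n\lambda}\,\min\Big(1,\frac{\eps|u-u'|}\lambda\Big)d\lambda\le C|u-u'|^{H^*}.
\end{equation}

We also need the quadratic variation:
\begin{equation}\label{qv}
\sum_i(\eta_u-\eta_{u'})^2(X_{t_i})\to\mathcal I|u-u'|^{2H^*}\quad\text{in }L^1 .
\end{equation}
The terms with $t_i<2$ have total mean $O(1/T)$. For the others, the means given $\F_{t_i-1}$ sum to $n\int(\eta_u-\eta_{u'})^2\bar p$. This is bounded, and it converges to the stated limit by \eqref{eta} and Lemmas \ref{lem:dens} and \ref{lem:erg}. The centered terms are orthogonal at lags above one. By Lemma \ref{lem:dens}(a), their sum has variance $O(\eps^{2\kappa}+1/T)$. This proves \eqref{qv}.

For fixed $u$, the $N_2$ part of $M_n(u)$ tends to zero. The $N_1$ part is a martingale sum with variance at most $\sum_iE\eta_u^2(X_{t_i})$. Hence $\ell_n(u)$ is tight, and
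\begin{equation}\label{moments}
\text{each of its limit laws has mean }-\sigma_u^2/2\text{ and variance at most }\sigma_u^2 .
\end{equation}

\subsection*{Step 2. A model with conditionally independent observations}

Choose $\iota>0$ with $n^{7\iota}\le\Delta/\tau$ and $3\iota<(1-H)/(2-H)$. Put
\[
L=\tau n^\iota,\qquad L'=\tau n^{2\iota},\qquad s_i=t_i-L,\qquad s_i'=t_i+L' .
\]
We call $[s_i,t_i]$ a \emph{window} and $[s_i,s_i']$ a \emph{block}.

Let $\Pi_i$ be the orthogonal projection of $L^2[s_i,t_i]$ onto the polynomials of degree below $k_0$, where $k_0$ is a large fixed integer. Define
\[
G_i(t)=c_H\int_{s_i}^{t_i}\big[(I-\Pi_i)(t-\cdot)_+^\alpha\big](v)\,dB_v,\qquad W^\circ=W-\sum_iG_i .
\]
Let $\G$ be generated by the white noise $dB$ outside the windows, and by its integrals against these polynomials in each window. Then $W^\circ$ is $\G$-measurable. The processes $G_i$ are independent of each other and of $\G$, and $G_i$ vanishes before $s_i$.

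Removing the polynomials makes the influence of $G_i$ die out after its block. By Taylor's formula, for $t\ge s_i'$ and $j=0,1,2$,
\[
\|G_i^{(j)}(t)\|_{L^2}\le CL^{1/2}n^{-\iota k_0}(t-t_i)^{\alpha-j}.
\]
We may therefore fix $k_0$ so that
\begin{equation}\label{tail}
E\Big[\sup_{[s_i',T]}(|G_i|+|G_i'|)+\int_{s_i'}^T|G_i''|\Big]^2\le Cn^{-20}.
\end{equation}

Let $V_0=x_0$ and $dV_t=\bar b_t\,dt+dW_t^\circ$, where $\bar b_t=b_r(V_t)$ outside the blocks and $\bar b_t=b_r(V_{s_i})$ in block $i$. The process $V$ is $\G$-measurable. For $x\in\{r,r'\}$, solve on window $i$
\[
Y^x_v=V_{s_i}+\int_{s_i}^vb_x(Y^x)+W_v^\circ-W_{s_i}^\circ+G_i(v),\qquad\text{and put}\quad O_i^x=Y_{t_i}^x .
\]
Given $\G$, the variables $O_1^x,\dots,O_n^x$ are independent. The conditioning variables do not depend on $x$.

Outside the blocks, $V_t$ is $\F_t$-measurable. So is $Y^x_t$ in the windows, since there $W^\circ+G_i=W-\sum_{j<i}G_j$. In particular $\bar b$ is adapted, and Lemma \ref{lem:dens} applies to
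\[
\hat V=x_0+\int_0^\cdot\bar b+W .
\]
By \eqref{tail}, $|V-\hat V|\le\eps$ outside the blocks, except on an event of probability $O(n^{-10})$.

\subsection*{Step 3. The law of $(O_i^x)$ is within $o(1)$ of $P_x$ in total variation}

Let $\tilde X=\Phi_x(W+\int e)$, where $e=e^1+e^2$ is the following adapted control. The first part is
\[
e^1=-\sum_iG_i'\one_{[s_i',T]} .
\]
By \eqref{bv} and \eqref{tail}, $E\|e^1\|_\alpha^2\to0$.

The second part vanishes on each $[t_i,s_i')$. On $[s_i',t_{i+1})$, with $s_0'=0$, it is
\[
e^2_t=-\frac{2D_t}{t_{i+1}-t},\qquad D=\begin{cases}\tilde X-V&\text{on }[s_i',s_{i+1}],\\ \tilde X-Y^x&\text{on }[s_{i+1},t_{i+1}).\end{cases}
\]
Because of $e^1$, the noises cancel in $D$. Lemma \ref{lem:control}(b) applies, with $S=b_x(V)-b_r(V)$ before the window and $S=0$ in it. Hence $\tilde X_{t_i}=O_i^x$ for all $i$. It remains to show that $E\|e^2\|_\alpha^2\to0$.

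\emph{The source.} Here $o_j=0$ unless $\lambda_j\ge L$. Apply \eqref{occ} to $\hat V$, with an interval of length $C\eps$. The total contribution is at most
\[
Cn\eps^2\sum_{\lambda_j\ge L}\lambda_j^{2-3H}+o(1)\le C(L/\tau)^{2-3H}+o(1).
\]
This tends to zero because $H>2/3$.

\emph{The initial values.} The value $D_{s_i'}$ is $G_i(s_i')$ plus an integral over block $i$. Its integrand is $b_x(Y^x)-b_r(V_{s_i})$ in the window, and $b_x(\tilde X)-b_r(V_{s_i})$ after it. The integral is always $O(L')$.

Except with probability $O(n^{-10})$, the noise oscillates by at most $L'^H\log n$ on the block. If moreover $|V_{s_i}-r|>CL'^H\log n$, neither threshold is crossed, and the integral is $O(L'^{1+H}\log n)$. The density bound for $\hat V$ now gives
\[
\Delta^{-2H}\sum_iED_{s_i'}^2\le Cn\Delta^{-2H}L'^{\,2+H}\log^2n\le C(\tau/\Delta)^{2H}n^{6\iota}\to0 .
\]
Lemma \ref{lem:control}(a) and Pinsker's inequality finish the step.

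\subsection*{Step 4. The conditional densities}

Let $q_i^x$ be the density of $O_i^x$ given $\G$. We prove that
\begin{equation}\label{dqm}
\sum_i\int\Big(\sqrt{q_i^{r'}}-\sqrt{q_i^r}-\tfrac12\eta_u\sqrt{q_i^r}\Big)^2\to0\quad\text{in probability}.
\end{equation}
Fix $i$. Write $s=s_i$, $t=t_i$, $G=G_i$, and
\[
m(v)=V_s+W_v^\circ-W_s^\circ,\qquad \mu_h=m(t)-m(t-h).
\]

\medskip\noindent\emph{Gaussian facts.} Regress $G(t)-G(t-h)$ on $G(t)$. Let $\varrho_h$ be the coefficient and $\varsigma_h^2$ the residual variance. For $0\le h<L$,
\begin{equation}\label{gauss}
\begin{gathered}
\Var G(t-h)\asymp(L-h)^{2H},\qquad\varsigma_h\asymp\{h\wedge(L-h)\}^H,\\
\varsigma_h^2=h^{2H}-O(h^2L^{2H-2}),\qquad|\varrho_h|\le Ch/L .
\end{gathered}
\end{equation}
To see this, rescale the window to $[0,1]$ and put $k_v=c_H(v-\cdot)_+^\alpha$. We are projecting onto fixed finite-dimensional spaces of bounded functions. So the projections of $k_v$ and of $k_1-k_{1-h}$ are bounded by multiples of their $L^1$ norms, which are $O(v^{H+1/2})$ and $O(h)$. Their squared $L^2$ norms are $\sigma(v)^2$ and $h^{2H}-O(h^2)$. This gives \eqref{gauss} near the endpoints.

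In between, use continuity and linear independence. Since $0<\alpha<1$, the function $k_1$ is not a polynomial. For $0<v<1$, the function $k_v$ is not in the span of $k_1$ and the polynomials.

It follows from \eqref{gauss} that $\Var\mu_h\le Ch^2L^{2H-2}$. Put $h_1=\tau n^{\iota(1-H)/2}$. By Gaussian concentration we may work on a $\G$-measurable event of probability tending to one on which, in all windows,
\[
\sup_v|m(v)-m(s)|\le L^H\log n,\qquad \int_0^{h_1}h^{-3H/2}|\mu_h|\,dh\le L^{H-1}h_1^{2-3H/2}\log n .
\]

\medskip\noindent\emph{Inactive windows.} Call the window active if $|V_s-r|\le4L^H\log n$. The number of active windows is
\[
N=O_P(nL^H\log n).
\]
In an inactive window, $Y^r$ and $Y^{r'}$ coincide and stay at distance at least $L^H\log n$ from $r$, except with conditional probability $O(n^{-10})$. At such distances $|\eta_u|\le n^{-10}$. These windows therefore contribute $o(1)$ to \eqref{dqm}.

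\medskip\noindent\emph{First order expansion.} Given $\F_v\vee\G$, the variance of $G(t)$ is the squared distance in $L^2[v,t]$ from $c_H(t-\cdot)^\alpha$ to the polynomials. By scaling it equals $c_2^2(t-v)^{2H}/(2H)$, for some $c_2>0$. Hence
\[
G(t)=c_2\int_s^t(t-v)^\alpha d\hat B_v,
\]
where $\hat B$ is a Wiener process in this enlarged filtration, jointly Gaussian with $G$. Write
\[
G(v)=\int_s^vk(v,v')\,d\hat B_{v'}+G^\perp(v),
\]
with $G^\perp$ independent of $\hat B$. We work conditionally on $\G$, in the filtration of $\hat B$ with $G^\perp$ included at the start.

Let
\[
\theta_v=\frac{b_x(Y_v^x)}{c_2(t-v)^\alpha},\qquad \tilde B=\hat B+\int_s^\cdot\theta,\qquad \rho=L^{1-H}.
\]
Then $\int\theta^2\le C\rho^2$. By Girsanov's theorem, $\tilde B$ is a Wiener process independent of $G^\perp$ under a measure $Q$, and
\[
\frac{dP}{dQ}=\exp\Big(\int\theta\,d\tilde B-\frac12\int\theta^2\Big)=1+\int\theta\,d\tilde B+O_{L^4(Q)}(\rho^2).
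\]

Put $Y_v^0=m(v)+\int_s^vk(v,\cdot)\,d\tilde B+G^\perp(v)$. Under $Q$ this process has the law of $m+G$, and $Y_t^0=O_i^x$. By the Cauchy--Schwarz inequality, $|Y^x-Y^0|\le CL+CL^H\rho\le CL$. So by \eqref{gauss},
\[
E_Q|b_x(Y_v^x)-b_x(Y_v^0)|^2\le CL(v-s)^{-H}.
\]
Replacing $Y^x$ by $Y^0$ in $\theta$ therefore changes the stochastic integral by $O(\rho^{3/2})$ in $L^2(Q)$.

Let $g$ be the normal density of $Y_t^0$. Conditioning on $Y_t^0$ gives $\|q_i^x/g-1\|_{L^4(g)}\le C\rho$ and
\begin{equation}\label{root}
\sqrt{q_i^x/g}=1+\tfrac12\chi^x+O_{L^2(g)}(\rho^{3/2}),\qquad \chi^x(y)=E_Q\Big[\int_s^t\frac{b_x(Y_v^0)}{c_2(t-v)^\alpha}\,d\tilde B_v\ \Big|\ Y_t^0=y\Big].
\end{equation}

\medskip\noindent\emph{Computing $\chi^{r'}-\chi^r$.} For test functions $F$, Gaussian integration by parts gives
\[
\int F\chi^xg=E_Q\Big[F'(Y_t^0)\int_s^tb_x(Y_v^0)\,dv\Big].
\]
Therefore
\[
\chi^{r'}-\chi^r=-\mathcal J'-\mathcal J\,\frac{g'}g,\qquad \mathcal J(y)=\int_0^LE_Q[(b_{r'}-b_r)(Y_{t-h}^0)\mid Y_t^0=y]\,dh .
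\]
Given $Y_t^0=y$, the variable $Y^0_{t-h}$ is normal with mean $y-\mu_h-\varrho_h(y-m(t))$ and variance $\varsigma_h^2$. Thus $|\mathcal J|\le C\eps L^{1-H}$, and
\begin{equation}\label{smooth}
\|\mathcal Jg'/g\|_{L^2(g)}^2\le C\eps^2L^{2-4H}.
\end{equation}
Moreover $-\mathcal J'=\beta\int_0^L(\gamma_h^{r'}-\gamma_h^r)\,dh$, where
\[
\gamma_h^x(y)=(1-\varrho_h)\,g_{\varsigma_h}\big(x-y+\mu_h+\varrho_h(y-m(t))\big).
\]
We compare this in $L^2(dy)$ with the representation given by \eqref{potential},
\[
\eta_u^0=\beta\int_0^\infty\{g_{h^H}(\cdot-r')-g_{h^H}(\cdot-r)\}\,dh .
\]

For $h\ge h_1$ use
\[
\|\gamma_h^{r'}-\gamma_h^r\|_2\le C\eps\,|1-\varrho_h|^{1/2}\varsigma_h^{-3/2},\qquad |1-\varrho_h|\le C(1-h/L)^H .
\]
The second bound holds because $1-\varrho_h$ is the regression coefficient of $G(t-h)$ on $G(t)$. Since $3H/2>1$, this range contributes at most $C\eps h_1^{1-3H/2}$ to either integral.

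For $h\le h_1$, the function $\gamma_h^x$ is a normal density in $y$. In an active window its mean differs from $x$, and its standard deviation from $h^H$, by $O(|\mu_h|+hL^{H-1}\log n)$. Its $L^2$ distance from $g_{h^H}(\cdot-x)$ is at most $Ch^{-3H/2}$ times this quantity. Altogether,
\[
\sqrt n\,\|\mathcal J'+\eta_u^0\|_2\le C\Big(\frac{h_1}\tau\Big)^{1-3H/2}+C\Big(\frac{h_1}\tau\Big)^{2-3H/2}\Big(\frac\tau L\Big)^{1-H}\log n=O(n^{-c}).
\]

\medskip\noindent\emph{Summation.} We have $g\le CL^{-H}$. Also $\|\eta_u(\sqrt g-\sqrt{q_i^r})\|_2\le C\eps^\kappa\rho\le C\rho^2$. By \eqref{eta}, \eqref{root} and \eqref{smooth}, the active windows contribute to \eqref{dqm} at most
\[
CN\Big\{\rho^3+\eps^2L^{2-4H}+\frac{o(1)}{nL^H\log n}\Big\}=O_P(\log n)\big\{\tau^{1-H}n^{3\iota}+(L/\tau)^{2-3H}\big\}+o_P(1).
\]
This tends to zero, which proves \eqref{dqm}.

\subsection*{Step 5. Conclusion}

Write $O_i=O_i^r$. By Step 3, \eqref{moments} holds with $O_i$ in place of $X_{t_i}$, and so does \eqref{qv} in probability.

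Given $\G$, the sum in \eqref{qv} has variance at most $C\eps^{2\kappa}$ times its mean. Its conditional mean therefore has the same limit. Next,
\[
2\int\big(\sqrt{q_i^{r'}}-\sqrt{q_i^r}\big)\sqrt{q_i^r}=-\int\big(\sqrt{q_i^{r'}}-\sqrt{q_i^r}\big)^2 .
\]
With \eqref{dqm} and $\|\eta_u\|_\infty\to0$, this shows that $\sum_i(\int\eta_uq_i^r)^2\to0$. Put
\[
A_n(u)=\sum_i\Big\{\eta_u(O_i)-\int\eta_uq_i^r\Big\}.
\]
By Lindeberg's theorem, applied given $\G$, the finite-dimensional distributions of $A_n$ converge to those of $\sqrt{\mathcal I}\,B^*$.

We now use Le Cam's square root expansion \cite[proof of Theorem 7.2]{vdV}. Let $\zeta_i=(q_i^{r'}/q_i^r)^{1/2}(O_i)-1$. By \eqref{dqm} we have, in probability,
\[
2\sum_i\zeta_i-A_n(u)\to-\sigma_u^2/4,\qquad \sum_i\zeta_i^2\to\sigma_u^2/4,\qquad \max_i|\zeta_i|\to0 .
\]
Thus the likelihood ratio $\Lambda_n=\prod_i(1+\zeta_i)^2$, of the experiment that observes both $\G$ and $(O_i)$, satisfies
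\[
\log\Lambda_n=A_n(u)-\sigma_u^2/2+o_P(1).
\]

The variable $R_n=\sum_i\eta_u(O_i)-A_n(u)$ is $\G$-measurable and tight. Every limit law of $\sum_i\eta_u(O_i)$ is therefore the convolution of $N(0,\sigma_u^2)$ with a limit law of $R_n$. By \eqref{moments}, this forces $R_n\to-\sigma_u^2/2$. Hence
\[
\log\Lambda_n=\sum_i\eta_u(O_i)+o_P(1).
\]

The leading term depends on $(O_i)$ only. The limit law of $\Lambda_n$ has mean one, so $\Lambda_n$ is uniformly integrable. It follows that $E(\Lambda_n\,|\,O_1,\dots,O_n)-\Lambda_n\to0$ in $L^1$. The likelihood ratio of $(O_i)$ alone thus has the same expansion.

Finally, changing each of two laws by $o(1)$ in total variation changes a tight likelihood ratio by $o_P(1)$. Step 3 therefore transfers the expansion and its limit to $L_{T,n}(r')/L_{T,n}(r)$ under $P_r$.\qed

\section{Proof of Theorem \ref{th:bayes}}

The arguments about the limit experiment are standard \cite{IH}, and we include them for completeness. The process $\mathcal Z$ has a unique maximizer \cite[Lemma 2.6]{KP}. By Gaussian concentration, $\hat u$ and $\int|s|\mathcal Z(s)\,ds/\int\mathcal Z$ have moments of all orders. The Cameron--Martin formula gives
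\begin{equation}\label{shift}
E[\mathcal Z(s)\,F(\mathcal Z(s+\cdot))]=EF(\mathcal Z)
\end{equation}
for every functional $F$ that is unchanged when its argument is multiplied by a positive constant.

\medskip\noindent(i) For a finite set $S\subset[-c,c]$, the maximal risk is at least
\[
E_r\min_x\frac1{|S|}\sum_{s\in S}(x-s)^2\frac{L_{T,n}(r_s)}{L_{T,n}(r)} .
\]
Apply Theorem \ref{th:lik} and Fatou's lemma, and then refine $S$ along uniform grids. The lower limit of the risk is at least
\[
E\min_x\frac1{2c}\int_{-c}^c(x-s)^2\mathcal Z(s)\,ds=\frac1{2c}\int_{-c}^cE\,\tilde u^2_{[-c-s,\,c-s]}\,ds .
\]
Here $\tilde u_I$ is the mean of $\mathcal Z$ normalized on $I$, and the equality is \eqref{shift}. Let $c\to\infty$ and use Fatou's lemma again.

\medskip\noindent(ii) Since $2H^*>1$, \eqref{incr} and Kolmogorov's criterion show that $M_n$ is tight in the locally uniform topology. They also give
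\[
E\sup_{|u|\le U}M_n(u)^2\le CU^{2H^*}.
\]
By \eqref{split} and Theorem \ref{th:lik}, $\ell_n\Rightarrow\log\mathcal Z$ locally uniformly.

Sum Chebyshev's inequality over dyadic ranges of $|u|$, and use $\mathcal K(1/2)>0$. For large $U$, with probability arbitrarily close to one,
\[
\ell_n(u)\le-c|u|^{2H^*}\qquad\text{for all }U\le|u|\le2\bar w/\eps .
\]
By Theorem \ref{th:upper}, with probability tending to one, $(I_n-r)/\eps$ contains $[-U,U]$ and lies in $[-2\bar w/\eps,2\bar w/\eps]$. Hence both estimators converge as stated under $P_r$, jointly with the true likelihood ratio.

By Le Cam's third lemma \cite[Theorem 6.6]{vdV}, the limits under $P_{r_u}$ are the laws of $\tilde u-u$ and $\hat u-u$ under the measure with density $\mathcal Z(u)$. By \eqref{shift}, these are the laws of $\tilde u$ and $\hat u$.

\medskip\noindent(iii) The difference $d=\hat u-\tilde u$ is invariant under shifts of $\mathcal Z$. By the definition of $\tilde u$ and \eqref{shift},
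\[
0=\int E\Big[d\,(\tilde u-s)\frac{\mathcal Z(s)}{\int\mathcal Z}\Big]ds=\int E\Big[d\,\tilde u\,\frac{\mathcal Z(-s)}{\int\mathcal Z}\Big]ds=E[d\,\tilde u].
\]
So $E\hat u^2=E\tilde u^2+Ed^2$.

Suppose that $d=0$ almost surely. Subtract from $\log\mathcal Z$ a smooth, nonnegative, nonzero function supported in $(1,2)$. This gives an equivalent law, so $d=0$ would still hold almost surely. On the event $\hat u<1$, which has positive probability by symmetry, the change leaves $\hat u$ fixed and strictly decreases $\int(s-\hat u)\mathcal Z(s)\,ds$. That integral cannot vanish both before and after the change. Hence $Ed^2>0$.\qed

\begin{thebibliography}{99}\small
\bibitem{BF} Brouste, A. and Fukasawa, M. Local asymptotic normality property for fractional Gaussian noise under high-frequency observations. arXiv:1610.03694.
\bibitem{BHR} Brutsche, J., Hahn, S. and Rohde, A. (2026). Self-organized regime switching in null-recurrent dynamics. arXiv:2604.25368.
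\bibitem{BLL} Butkovsky, O., Ling, C. and Lucertini, G. (2026). Weak approximation rates for SDEs driven by fractional Brownian motion with bounded drift. arXiv:2612.16249.
\bibitem{Chan} Chan, K. S. (1993). Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model. \emph{Ann. Statist.} 21.
\bibitem{Chiba} Chiba, K. LAN property for stochastic differential equations driven by fractional Brownian motion of Hurst parameter $H\in(1/4,1/2)$. arXiv:1804.04108.
\bibitem{Hairer} Hairer, M. (2005). Ergodicity of stochastic differential equations driven by fractional Brownian motion. \emph{Ann. Probab.} 33.
\bibitem{IH} Ibragimov, I. A. and Has'minskii, R. Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.
\bibitem{KP} Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} 18.
\bibitem{KS} Kulik, A. and Scheutzow, M. (2020). Well-posedness, stability and sensitivities for stochastic delay equations: a generalized coupling approach. \emph{Ann. Probab.} 48.
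\bibitem{Kut} Kutoyants, Yu. A. On identification of the threshold diffusion processes. arXiv:1003.3539.
\bibitem{Lehec} Lehec, J. (2013). Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49.
\bibitem{LP} Lejay, A. and Pigato, P. Maximum likelihood drift estimation for a threshold diffusion. arXiv:1803.05408.
\bibitem{LPS} Li, X.-M., Panloup, F. and Sieber, J. (2023). On the (non)stationary density of fractional-driven stochastic differential equations. \emph{Ann. Probab.} 51.
\bibitem{LNT} Liu, Y., Nualart, E. and Tindel, S. LAN property for stochastic differential equations with additive fractional noise and continuous time observation. arXiv:1509.00003.
\bibitem{MB} Maitra, T. and Bhattacharya, S. Increasing domain infill asymptotics for stochastic differential equations driven by fractional Brownian motion. arXiv:2005.09577.
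\bibitem{MP} Mazzonetto, S. and Pigato, P. Drift estimation of the threshold Ornstein--Uhlenbeck process from continuous and discrete observations. arXiv:2008.12653.
\bibitem{PTV} Panloup, F., Tindel, S. and Varvenne, M. A general drift estimation procedure for stochastic differential equations with additive fractional noise. arXiv:1903.10769.
\bibitem{PR} Prakasa Rao, B. L. S. (1968). Estimation of the location of the cusp of a continuous density. \emph{Ann. Math. Statist.} 39.
\bibitem{Rai} Raimondo, M. (1998). Minimax estimation of sharp change points. \emph{Ann. Statist.} 26.
\bibitem{TYZ} Takabatake, T., Yu, J. and Zhang, C. (2025). Optimal estimation for general Gaussian processes. arXiv:2509.04987.
\bibitem{vdV} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem{VZ} Viens, F. and Zhang, J. (2019). A martingale approach for fractional Brownian motions and related path dependent PDEs. \emph{Ann. Appl. Probab.} 29.
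\bibitem{Wang} Wang, Y. (1995). Jump and sharp cusp detection by wavelets. \emph{Biometrika} 82.
\end{thebibliography}
\end{document}
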